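# Weak Sparsity and Minimax Estimation in Vector Auto-Regressive Models of Partially Observed Spatial Networks

Claude

*Autonomous unpublished manuscript*

*Abstract:* Distance-weighted penalties for vector auto-regressive (VAR) models presume that coefficients at long distances and lags are small. This paper derives that property from the data-generating mechanism and determines what can then be estimated. We observe $m$ separated sites of a stationary linear Gaussian network in $\mathbb R^D$. We assume that the observed spectral density is bounded above and below, and that the number of nodes plus the total length of the links is $O(m)$. No stability margin or observability condition is placed on the hidden nodes. We prove that the squared VAR($\infty$) coefficients, weighted by lag plus distance, sum to $O(m)$. For a sample of length of order $N$, a spatially weighted LASSO then has risk $O(N^{-1/(D+2)})$ per site, and a new polynomial-time estimator has risk $O(N^{-1/(D+1)})$ per site. Both bounds hold for every $m$ and contain no logarithm. When the sites form a grid and $m\ge N$, the first rate is the best possible for all coordinatewise penalties, and the second is minimax.

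## 1. Introduction

A VAR model for spatio-temporal data has a coefficient for every pair of sites and every lag, so some structure is needed to estimate it. The usual choices are sparsity (Basu and Michailidis, 2015), a finite interaction range (Guo, Wang and Yao, 2016; Schweinberger, Babkin and Ensor, 2017), or a prescribed spatial graph (Bai, 2026).

Wang, Safikhani, Zhu and Matteson (2020) pointed out that exact zeros are fragile: moving-average terms or irregularly placed sites can destroy them. They proposed an $l_1$ penalty that grows with distance and lag, and analyzed it under *weak sparsity*, meaning that the transition matrices are close to sparse ones. In that analysis weak sparsity is a hypothesis, the sample size must grow with the number of sites, and the weights improve the leading term of the LASSO bound by a constant factor. Three questions remain. Do local dynamics really produce weakly sparse transition matrices? What does the weighted penalty achieve on such data? Is it the best use of spatial information?

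We answer these questions for partially observed linear Gaussian networks whose observed spectral density is bounded above and below. If the network has $n$ nodes and links of total length $W$, Theorem 1 gives
$$\sum_{l,s,s'}(l+d_{ss'})\,\Phi_{l,ss'}^2\le C(n+W).$$
When $n+W=O(m)$, Theorem 2 shows that one of the weight functions of Wang et al. (2020) attains the rate $N^{-1/(D+2)}$ per site, whatever the number of sites. Theorem 3 gives an estimator with the faster rate $N^{-1/(D+1)}$. On grids with $m\ge N$, no choice of weights improves the first rate and no estimator improves the second. In the plane the rates are $N^{-1/4}$ and $N^{-1/3}$.

The closest structural results come from control theory. Bamieh, Paganini and Dahleh (2002) proved spatial decay of optimal gains for translation-invariant systems. Shin et al. (2023) proved exponential decay for the regulator problem, which is dual to filtering, under uniform stabilizability and detectability. Our class has no such margins, and uniform exponential decay is false in it. Kong (2026) compares spatial and temporal windows in a partially observed Gaussian chain.

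Several of our tools have known sources. Sharan et al. (2018) used mutual information to justify short windows in time. We use it in space, combining Geweke's (1982) decomposition of linear dependence with a rank bound in the spirit of Sullivant, Talaska and Draisma (2010). The outcome resembles the area laws of statistical physics (Wolf et al., 2008). Our lag bound uses classical facts on Hankel matrices (Peller, 2003).

Denoising Hankel matrices at dyadic scales, with concentration in the frequency domain, is due to Lee (2022). That work treats systems with observed inputs and loses a logarithm over the scales. We couple the scales to remove the logarithm, and localize in space to remove the dependence on $m$.

**Outline of the Paper:** Section 2 gives the model and the theorems. Section 3 constructs the optimal estimator, and Section 4 discusses limitations. All proofs are in the supplementary part after the references.

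**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ and $\|\cdot\|_*$ are the Frobenius and nuclear norms. $M'$ and $M^*$ are the transpose and conjugate transpose. The symbol $\int$ denotes the average over $\omega\in[0,2\pi)$, with $z=e^{-i\omega}$. For $F=\sum_lF_lz^l$ we put $\|F\|_{L^2}^2=\int\|F\|_F^2=\sum_l\|F_l\|_F^2$. Positive constants $c,C,N_0$ depend only on $D$ and the number $\kappa$ below, and $K_0$ depends only on $D$.

## 2. High-Dimensional Spatio-Temporal VAR with Unobserved Nodes

Consider $n$ nodes with positions in $\mathbb R^D$. Their state $Y_t\in\mathbb R^n$ is the stationary solution of
$$A_0Y_t=A_1Y_{t-1}+A_2e_t,\qquad e_t\overset{\text{i.i.d.}}{\sim}N(0,I_n),\tag{2.1}$$
where $\det(A_0-A_1z)\ne0$ for $|z|\le1$. Each nonzero off-diagonal entry of $A_0$, $A_1$ or $A_2$ is a *link* between two nodes, whose length is their Euclidean distance. Let $W$ be the total length of the links. For a set $U$ of nodes, let $\partial(U)$ count the links with exactly one end in $U$.

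Only $m$ nodes, the *sites*, are observed, and their values form $X_t=(x_{1t},\dots,x_{mt})'$. The sites have known positions, with distances $d_{ss'}\ge1$ for $s\ne s'$. Hidden nodes may lie anywhere and may share a position. Their number, their positions and all links are unknown.

### 2.1 Model Assumption

Put $\Gamma(h)=EX_{t+h}X_t'$ and $f(\omega)=\sum_h\Gamma(h)z^h$, and fix $\kappa>1$.

**Assumption 1.** $I\preceq f(\omega)\preceq\kappa I$ for all $\omega$.

**Assumption 2.** $n+W\le Km$.

Up to a choice of units, Assumption 1 is the standard spectral condition for high-dimensional time series (Basu and Michailidis, 2015). It concerns the observed series only. Assumption 2 holds for a lattice VARMA process of fixed orders and fixed range, driven by spatially independent noise, when a fixed fraction of the lattice is observed. The observed subset is arbitrary, and measurement error may be added. We write $\mathcal P(\kappa,K)$ for the networks on the given sites that satisfy both assumptions.

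Under Assumption 1 there is a unique square-summable representation
$$X_t=\sum_{l\ge1}\Phi_lX_{t-l}+\varepsilon_t,\qquad \varepsilon_t\overset{\text{i.i.d.}}{\sim}N(0,\Sigma),$$
with $\varepsilon_t$ independent of the past of $X$. The sum is the Kalman predictor, which uses the true network and the entire past of all sites.

We observe $X_t$ for $-N<t\le N$. The risk of an estimator combines the squared $l_2$ error and the in-sample prediction error, per site:
$$\mathcal R(\hat\Phi)=\frac1mE\left[\|\hat\Phi-\Phi\|_{L^2}^2+\frac1N\sum_{t=1}^N\Big\|\sum_l(\hat\Phi_l-\Phi_l)X_{t-l}\Big\|^2\right].$$
Within a factor $\kappa$, the first term is the excess one-step forecast error over the Kalman predictor on an independent copy of the process.

### 2.2 Weak Sparsity of the Transition Matrices

**Theorem 1.** *Suppose that Assumption 1 holds. For every set $U$ of nodes,*
$$\sum_{l\ge1}\ \sum_{s\in U,\ s'\notin U}\big(\Phi_{l,ss'}^2+\Phi_{l,s's}^2\big)\le(\kappa\log\kappa)\,\partial(U),\tag{2.2}$$
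*where $s,s'$ range over sites. Moreover,*
$$\sum_{l,s,s'}d_{ss'}\,\Phi_{l,ss'}^2\le(\kappa\log\kappa)\,W,\qquad \sum_{l,s,s'}l\,\Phi_{l,ss'}^2\le\kappa n.\tag{2.3}$$

**Remarks.** (a) If Assumption 2 also holds, then for every $L\ge1$,
$$\frac1m\sum_{\max(l,\,d_{ss'})>L}\Phi_{l,ss'}^2\le\frac{CK}{L}.\tag{2.4}$$
At most $CL^{D+1}$ coefficients per row lie outside this sum. Hence $k$ coefficients per row, in known positions, leave a squared error of $O(k^{-1/(D+1)})$ per site. The network in the proof of Theorem 2(b) shows that this order is sharp. This is an $l_2$ form of weak sparsity, averaged over sites, and it differs from the $l_1$ tail constraint of Wang et al. (2020).

(b) Suppose only that $f\succeq I$ and $\Gamma(0)\preceq\kappa I$, which allows arbitrarily high spectral peaks. The lag bound in (2.3) is unchanged, and (2.2) holds with $\log(\kappa|B|)$ in place of $\log\kappa$, where $B\neq\emptyset$ is the set of sites in $U$.

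Neither side of Assumption 1 can simply be dropped. Nor can a sparse network take the place of a spatial one.

**Proposition 1.** *(a) On the sites $1,\dots,m$ of a line, there is a network with $n+W=O(m)$ and $f\preceq9I$ for which $|\Phi_{l,s,s-l}|=2^l$ whenever $l<s$.*

*(b) On the same sites, there is a network with $n+W=O(m)$ and $f\succeq I$ for which $\Phi_{1,s1}=1/2$ for every $s\ge2$.*

*(c) Let $L\ge2$ be an integer and $m=2^b$ with $b\ge2L$. There is a network of bounded degree with $n=2m$ that satisfies Assumption 1, but for which every approximation with $2^{L-1}$ coefficients per row has squared error at least $c/L$ per site.*

In case (c), $k$ coefficients per row leave an error of order at least $1/\log k$. Geometry is what makes the decay polynomial.

### 2.3 Convergence Rate of Coordinatewise Penalties

The weighted $l_1$ estimator of Wang et al. (2020) minimizes
$$\frac1N\sum_{t=1}^N\Big\|X_t-\sum_{l=1}^p\Phi_lX_{t-l}\Big\|^2+\lambda_N\sum_{l,s,s'}w_{l,ss'}|\Phi_{l,ss'}|.\tag{2.5}$$
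More generally, consider an estimator of order at most $N$ with residuals $\hat\varepsilon_t$. We call it a *coordinatewise shrinkage estimator* if
$$\hat\Phi_{l,ss'}\sum_{t=1}^Nx_{s',t-l}\,\hat\varepsilon_{st}\ge0\quad\text{for all }l,s,s'.\tag{2.6}$$
Take any penalty that is nondecreasing in each $|\Phi_{l,ss'}|$. Every local minimizer of the penalized squared error satisfies (2.6), since otherwise a slight shrinkage of one coefficient would lower the objective. The penalty may depend on the data in any way. The class thus contains (2.5) with any weights and tuning, adaptive LASSO, SCAD, MCP, ridge regression, and least squares after variable selection.

**Theorem 2.** *Let $N\ge N_0$.*

*(a) Set $p=L=\lfloor N^{1/(D+2)}\rfloor$, $\lambda_N=N^{-1/2}$ and $w_{l,ss'}=\exp(d_{ss'}/L)$. For every $m$ and every network in $\mathcal P(\kappa,K)$, any minimizer of (2.5) satisfies*
$$\mathcal R(\hat\Phi)\le CK\,N^{-1/(D+2)}.$$

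*(b) Let the sites be $\{1,\dots,M\}^D$ with $m=M^D\ge N$, and let $K\ge K_0$. There is a network in $\mathcal P(\kappa,K)$ on which every coordinatewise shrinkage estimator satisfies*
$$\mathcal R(\hat\Phi)\ge c\,N^{-1/(D+2)}.$$
*This network has a bounded number of nodes at each grid point, and its links have length at most one.*

**Remark.** The weight in (a) is the function $w^{(3)}$ of Wang et al. (2020), with a scale determined by $N$ and $D$ alone. No condition such as $N\gtrsim\log m$ is needed.

### 2.4 Minimax Convergence Rate

**Theorem 3.** *Let $N\ge N_0$.*

*(a) For every $m$ and every network in $\mathcal P(\kappa,K)$, the estimator of Section 3 satisfies*
$$\mathcal R(\hat\Phi)\le CK\,N^{-1/(D+1)}.$$

*(b) Let the sites be $\{1,\dots,M\}^D$ with $m=M^D\ge N$, and let $K\ge K_0$. Every estimator, randomized or not, satisfies*
$$\sup_{\mathcal P(\kappa,K)}\frac1mE\|\hat\Phi-\Phi\|_{L^2}^2\ge c\,N^{-1/(D+1)}.$$

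**Remarks.** (a) The estimator uses the data, the site positions, $\kappa$ and one random shift. Apart from elementary arithmetic, it requires $m\cdot\mathrm{poly}(N)$ matrix decompositions and linear solves of dimension $O(N)$.

(b) The two exponents have a simple explanation. A window of radius $L$ and order $L$ leaves a squared bias of $1/L$. A coordinatewise method pays for $L^{D+1}$ coefficients per site. But the past reaches the next $L$ steps of a typical cube of side $L$ through only $O(L^D)$ variables: its current state and the inputs across its boundary. This leaves $O(L^D)$ effective parameters per site.

## 3. Implementation of the Optimal Estimator

Let $L$ be the power of two with $L\le N^{1/(D+1)}<2L$. Put $k=(2DL)^D$ and $\eta=C_0\sqrt{k/N}$, where $C_0=C_0(D,\kappa)$ is sufficiently large.

**Step 1: Local autocovariances.** Partition $\mathbb R^D$ into cubes of side $L$, translated by a uniform random vector in $[0,L)^D$. The set $B$ of sites in one cube has at most $k$ elements. For each such $B$, compute
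$$\tilde\Gamma_B(h)=\frac1{N-h}\sum_{t=1}^{N-h}X_{B,t+h}X_{B,t}',\qquad0\le h\le8L.$$

**Step 2: Joint denoising of all lags.** For a sequence $G$ of matrices and a set $J$ of positive integers, define the weighted block Hankel matrix
$$\mathcal H_J(G)=\big[(ij)^{-1/4}\,G(i+j-2)\big]_{i,j\in J}.$$
We use the integer intervals $J=[1,2L)$ and $J_q=[q,4q)$ for $q=1,2,4,\dots,L$. Let $\mathcal S_\eta$ replace each singular value $\sigma$ of a matrix by $(\sigma-\eta)_+$. Start from $G(h)=0$ for $0\le h\le4L-4$, and repeat the following $\lceil\log_2N\rceil$ times.

1. Obtain $P$ from $\mathcal H_J(G)$ by deleting the singular values that are at most $\tau=400\eta$. For $q<L$, let $P_q$ be the $J_q\times J_q$ block submatrix of $P$. Put $P_L=0$.
2. Set $V_q=P_q+\mathcal S_\eta\big(\mathcal H_{J_q}(\tilde\Gamma_B)-P_q\big)$.
3. For each $h$, take the $q$ with $3q\le h+2<6q$, or $q=1$ if $h=0$. Replace $G(h)$ by the average of $(ij)^{1/4}(V_q)_{ij}$ over $i,j\in J_q$ with $i+j=h+2$.

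**Step 3: Transition matrices.** Form
$$\hat f_B=\tfrac12\big(G(0)+G(0)'\big)+\sum_{h=1}^{4L-4}\big(G(h)z^h+G(h)'z^{-h}\big).$$
Average $\hat f_B$ over each of $N$ equal subintervals of $[0,2\pi)$, and clip the eigenvalues of the result to $[1,\kappa]$. Call this step function $g_B$, and let $g$ be block diagonal with blocks $g_B$. The estimator is the Yule–Walker fit of order $L$ to $g$. That is, $\hat\Psi=I-\sum_{l=1}^L\hat\Phi_lz^l$ minimizes $\int\operatorname{tr}(\hat\Psi g\hat\Psi^*)$. The solution is block diagonal and is found separately in each cube.

## 4. Conclusion and Discussion

Under Assumptions 1 and 2, weak sparsity is a consequence of the spatial origin of the data. It makes a distance-weighted LASSO consistent per site with a sample size that does not depend on the number of sites. The same origin also creates local low-rank structure, which coordinatewise penalties miss. Using that structure gives the minimax rate.

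The results have three main limitations. All guarantees are averages over sites. The minimax lower bound uses some long links and clusters of hidden nodes, so for nearest-neighbor networks we prove the gap between the two methods but do not determine the minimax rate. Finally, the constants in Section 3 are chosen for the proof, and we have not studied the estimator numerically.

## References

Bai, P. (2026). High-dimensional multivariate VAR estimation with spatio-temporal structure. arXiv:2605.00806.

Bamieh, B., Paganini, F. and Dahleh, M. A. (2002). Distributed control of spatially invariant systems. *IEEE Trans. Automat. Control* 47.

Basu, S. and Michailidis, G. (2015). Regularized estimation in sparse high-dimensional time series models. *Ann. Statist.* 43.

Geweke, J. (1982). Measurement of linear dependence and feedback between multiple time series. *J. Amer. Statist. Assoc.* 77.

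Guo, S., Wang, Y. and Yao, Q. (2016). High-dimensional and banded vector autoregressions. *Biometrika* 103.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Koltchinskii, V., Lounici, K. and Tsybakov, A. B. (2011). Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Ann. Statist.* 39.

Kong, R. (2026). Spatial context or memory? Sizing the inputs of neural surrogates for partially observed fields. arXiv:2610.12723.

Lee, H. (2022). Improved rates for prediction and identification of partially observed linear dynamical systems. *Algorithmic Learning Theory*. arXiv:2011.10006.

Peller, V. V. (2003). *Hankel Operators and Their Applications*. Springer.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18.

Rudin, W. (1959). Some theorems on Fourier coefficients. *Proc. Amer. Math. Soc.* 10.

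Schweinberger, M., Babkin, S. and Ensor, K. B. (2017). High-dimensional multivariate time series with additional structure. *J. Comput. Graph. Statist.* 26.

Sharan, V., Kakade, S., Liang, P. and Valiant, G. (2018). Prediction with a short memory. *Proc. 50th ACM STOC*.

Shin, S., Lin, Y., Qu, G., Wierman, A. and Anitescu, M. (2023). Near-optimal distributed linear-quadratic regulator for networked systems. *SIAM J. Control Optim.* 61. arXiv:2204.05551.

Sullivant, S., Talaska, K. and Draisma, J. (2010). Trek separation for Gaussian graphical models. *Ann. Statist.* 38.

Wang, Z., Safikhani, A., Zhu, Z. and Matteson, D. S. (2020). Regularized estimation in high-dimensional vector auto-regressive models using spatio-temporal information. arXiv:2012.10030.

Wiener, N. and Masani, P. (1957). The prediction theory of multivariate stochastic processes, I. *Acta Math.* 98.

Wolf, M. M., Verstraete, F., Hastings, M. B. and Cirac, J. I. (2008). Area laws in quantum systems: mutual information and correlations. *Phys. Rev. Lett.* 100.

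## Supplementary Material: Detailed Proofs

We use the following standard results.

- The innovation covariance of a process whose spectral density $f$ is bounded above and below has log-determinant $\int\log\det f$ (Wiener and Masani, 1957).
- If $\xi$ is centered Gaussian with covariance at most $2\kappa I$, then $|\xi'M\xi-E\xi'M\xi|\le C(\|M\|_F\sqrt x+\|M\|x)$ with probability at least $1-2e^{-x}$ (Hanson–Wright; Rudelson and Vershynin, 2013).
- A polynomial $Q$ of degree two in Gaussian variables satisfies $(E|Q|^q)^{1/q}\le(q-1)(EQ^2)^{1/2}$ for $q\ge2$ (hypercontractivity; Janson, 1997).
- A block Toeplitz or Hankel matrix of Fourier coefficients of $F$ has norm at most $\sup_\omega\|F\|$. Indeed, up to the order of its columns, it is a submatrix of the operator of multiplication by $F$.

Assumption 1 gives, for square-summable vectors $a_l$,
$$\sum_l\|a_l\|^2\le E\Big(\sum_la_l'X_{t-l}\Big)^2\le\kappa\sum_l\|a_l\|^2.\tag{S1}$$
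Put $\Psi=I-\sum_l\Phi_lz^l$. Then $\Psi\Psi^*\preceq\Psi f\Psi^*=\Sigma\preceq\Gamma(0)\preceq\kappa I$. So $\|\Psi\|\le\sqrt\kappa$ on the unit circle, and each row of $\Phi$ has squared $L^2$ norm at most $\kappa$.

### S.1 Proof of Theorem 1

*Rank across a cut.* Let $P$ be the coordinate projection onto $U$, and write $[P,M]=PM-MP$. The function $M\mapsto\operatorname{rank}[P,M]$ is subadditive over sums and products. It is unchanged by inversion and by conjugate transposition. Each nonzero entry of $[P,A_i]$ is a link across the cut. Hence $G=(A_0-A_1z)^{-1}A_2$ satisfies $\operatorname{rank}[P,GG^*]\le2\partial(U)$.

For Hermitian $M$ we have $\operatorname{rank}[P,M]=2\operatorname{rank}M_{U,U^c}$. Let $B$ and $B^c$ be the sites inside and outside $U$, both of which we may assume nonempty. Since $f$ is a principal submatrix of $GG^*$,
$$\operatorname{rank}f_{B,B^c}(\omega)\le\partial(U).\tag{S2}$$

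*Proof of (2.2).* Let $\Sigma^B$ be the error covariance in predicting $X_{B,t}$ from the past of $X_B$ alone, and let $f_B=f_{B,B}$. The Schur complement $S=f_B-f_{B,B^c}f_{B^c}^{-1}f_{B^c,B}$ satisfies $I\preceq S\preceq f_B$. By (S2), at most $\partial(U)$ eigenvalues of $S^{-1}f_B$ differ from one, and each is at most $\|f_B\|$. Therefore
$$\log\frac{\det\Sigma^B\det\Sigma^{B^c}}{\det\Sigma}=\int\log\frac{\det f_B}{\det S}\le\partial(U)\int\log\|f_B\|\le\partial(U)\log\kappa.\tag{S3}$$
By Fischer's inequality $\det\Sigma\le\det\Sigma_{BB}\det\Sigma_{B^cB^c}$, the left side is at least
$$\log\frac{\det\Sigma^B}{\det\Sigma_{BB}}+\log\frac{\det\Sigma^{B^c}}{\det\Sigma_{B^cB^c}}.$$
Since $\Sigma_{BB}\preceq\Sigma^B\preceq\kappa I$, concavity of $\log\det$ gives
$$\log\frac{\det\Sigma^B}{\det\Sigma_{BB}}\ge\operatorname{tr}\big[(\Sigma^B)^{-1}(\Sigma^B-\Sigma_{BB})\big]\ge\kappa^{-1}\operatorname{tr}(\Sigma^B-\Sigma_{BB}).$$
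The last trace is the mean squared difference between the two predictors of $X_{B,t}$. This difference has coefficient $(\Phi_l)_{B,B^c}$ on $X_{B^c,t-l}$. By (S1), the trace is at least $\sum_l\|(\Phi_l)_{B,B^c}\|_F^2$. The same argument applies to $B^c$, and (2.2) follows.

*Distances.* Apply (2.2) to the nodes in the half-space $\{x:\theta'x\le a\}$. Integrate over $a\in\mathbb R$ and over unit vectors $\theta$. The half-spaces that separate two points have measure equal to a fixed multiple of their distance. This proves the first bound in (2.3).

*Lags.* Put $F=A_0^{-1}A_1$ and write $X_t=\Pi Y_t$. Let $\hat Y_t$ be the conditional mean of $Y_t$ given $X$ up to time $t$. Then $\varepsilon_t=X_t-\Pi F\hat Y_{t-1}$, and for a fixed matrix $R$,
$$\hat Y_t=F\hat Y_{t-1}+R\varepsilon_t=(F-R\Pi F)\hat Y_{t-1}+RX_t.$$
Expansions in the variables $X_{t-l}$ are unique by (S1). Comparing coefficients gives $\Phi_l=\Pi F(F-R\Pi F)^{l-1}R$.

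The Hankel matrix $[\Phi_{i+j-1}]_{i,j\ge1}$ therefore has rank at most $n$. Its norm is at most $\sup\|\Psi\|\le\sqrt\kappa$. Its squared Frobenius norm, which equals $\sum_ll\|\Phi_l\|_F^2$, is thus at most $\kappa n$. ∎

For Remark (b), only the last inequality in (S3) needs more than $\Gamma(0)\preceq\kappa I$. Replace it by Jensen's inequality, $\int\log\|f_B\|\le\log\int\operatorname{tr}f_B\le\log(\kappa|B|)$.

We also have $\Gamma(h)=\Pi F^h\operatorname{Var}(Y_0)\Pi'$ for $h\ge0$. Under Assumption 1, the same Hankel argument and (S2) give
$$\sum_{h\ge1}h\|\Gamma(h)\|_F^2\le\kappa^2n,\qquad\|f_{B,B^c}\|_{L^2}^2\le\kappa^2\partial(U).\tag{S4}$$

### S.2 Proof of Proposition 1

The following observation is used here and in both lower bounds. Put $\gamma=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $\sigma=1+\gamma$. Consider a VAR with summable coefficients and
$$\Sigma=\sigma^2I,\qquad\sup_{|z|=1}\|\Phi(z)\|\le\gamma.\tag{S5}$$
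It is stable by the maximum principle. It satisfies Assumption 1, because the singular values of $I-\Phi(z)$ lie in $[1-\gamma,1+\gamma]$.

(a) Take $x_{st}=e_{st}+2e_{s-1,t-1}$, with $e_{0t}=0$, and store $e_{st}$ in one hidden node at site $s$. Then $X_t=(I+2Sz)e_t$, where $S$ is the nilpotent shift and $z$ acts as the lag. The inverse of $I+2Sz$ is a polynomial, so $e_t$ is the innovation and $\Phi_l=-(-2S)^l$.

(b) Take $x_{1t}=a_t+e_{1t}$, and $x_{st}=a_{t-1}+e_{st}$ for $s\ge2$, where $a_t$ is an independent standard white noise. A chain of hidden nodes joined through $A_0$ copies $a_t$ along the line. The only past observation that involves $a_{t-1}$ is $x_{1,t-1}$. So the predictor of $x_{st}$ is $x_{1,t-1}/2$.

(c) Index the sites by $\{0,1\}^b$. Set $O_{uv}=2^{-1/2}(-1)^{u_1v_b}$ if $(u_2,\dots,u_b)=(v_1,\dots,v_{b-1})$, and $O_{uv}=0$ otherwise. This matrix is orthogonal. For $l\le b$, each row of $O^l$ has $2^l$ entries of magnitude $2^{-l/2}$. The network
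$$h_t=O\big[(1-1/L)h_{t-1}+(\gamma/L)X_{t-1}\big],\qquad X_t=h_t+\sigma e_t$$
is stable and has bounded degree. It has $\Phi_l=(\gamma/L)(1-1/L)^{l-1}O^l$, so (S5) holds. A row with $2^{L-1}$ coefficients misses at least half of the entries at every lag $l\in[L,2L]$. Each of these lags contributes at least $c/L^2$. ∎

### S.3 A Concentration Lemma

Let $\hat\Gamma_{B,p}=N^{-1}\sum_{t=1}^NZ_tZ_t'$, where $Z_t$ stacks $X_{B,t-1},\dots,X_{B,t-p}$. Let $\Gamma_B$ be the autocovariance function of $X_B$, and define $\tilde\Gamma_B$ by the formula in Step 1.

**Lemma 1.** *Suppose that Assumption 1 holds. Let $1\le p\le N/2$ and $v\ge|B|+\log p$, and put $\epsilon=\sqrt{pv/N}+pv/N$. With probability at least $1-4e^{-v}$:*

*(a) every block Hankel matrix formed from consecutive terms of $\tilde\Gamma_B(h)-\Gamma_B(h)$, $0\le h\le p$, has norm at most $C\epsilon$;*

*(b) the eigenvalues of $\hat\Gamma_{B,p}$ lie in $[1-C\epsilon,\ 2\kappa+C\epsilon]$.*

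*Proof.* For a time interval $\mathcal I$, let $S_{\mathcal I}(h)$ be the sum of $X_{B,t+h}X_{B,t}'$ over those $t$ with $t,t+h\in\mathcal I$. For fixed real numbers $|a_h|\le2$, put
$$R(\omega)=\sum_{|h|\le p}a_h\big(S_{\mathcal I}(h)-ES_{\mathcal I}(h)\big)z^h.$$
Fix $\omega$ and real unit vectors $x,y$. The real and imaginary parts of $x'R(\omega)y$ are centered quadratic forms in $(x'X_{B,t},y'X_{B,t})_{t\in\mathcal I}$, a Gaussian vector with covariance at most $2\kappa I$. Their matrices have norm at most $Cp$ and squared Frobenius norm at most $C|\mathcal I|p$.

Apply the Hanson–Wright inequality at $8p$ equally spaced frequencies, with $x,y$ in a $1/4$-net of size at most $9^{|B|}$. By Bernstein's inequality for trigonometric polynomials, the supremum over $\omega$ is at most twice the maximum over these frequencies. Thus, with probability at least $1-e^{-v}$,
$$\sup_\omega\|R(\omega)\|\le C\big(\sqrt{|\mathcal I|pv}+pv\big).\tag{S6}$$
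For (a), take $\mathcal I=[1,N]$, with $a_h=N/(N-h)$ for $h\ge0$ and $a_h=0$ otherwise.

For (b), set the data to zero outside $\mathcal I$, and let $T_{\mathcal I}$ be the resulting sum $\sum_{t\in\mathbb Z}Z_tZ_t'$. It is block Toeplitz with blocks $S_{\mathcal I}(l'-l)$, so (S6) bounds $\|T_{\mathcal I}-ET_{\mathcal I}\|$. Summing (S1) over $t$ shows that the eigenvalues of $ET_{\mathcal I}$ lie in $[|\mathcal I|,\kappa|\mathcal I|]$. Separating the terms with $t\le0$ and $t>N$ gives
$$T_{[1-p,N-1]}-T_{[1-p,0]}-T_{[N-p,N-1]}\preceq N\hat\Gamma_{B,p}\preceq T_{[1-p,N-1]}.$$
The two subtracted matrices have norm at most $Cpv$, and (b) follows. ∎

### S.4 Proof of Theorem 2

For $u\in\mathbb R^N$ write $|u|_N=\|u\|/\sqrt N$. In the equation for site $s$, let $y$ and $\varepsilon$ be the vectors of responses and innovations. Let $Z_j$ be the regressor with index $j=(l,s')$, and put $g_j=Z_j'\varepsilon/N$. This is a centered Gaussian polynomial of degree two. Its summands are martingale differences, so
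$$1/N\le Eg_j^2\le\kappa^2/N.\tag{S7}$$

**Part (a).** Put $d_j=d_{ss'}$ and $\lambda_j=N^{-1/2}e^{d_j/L}$, where $j$ ranges over indices with $l\le L$. Separation of the sites gives $\sum_je^{-d_j/L}\le CL^{D+1}$.

Let $\beta^\circ$ be the true row restricted to $S=\{j:d_j\le L\}$. Let $\tau_s^2\le\kappa$ be the sum of squares of all other coefficients in the row, including those at lags above $L$. Write $y=Z\beta^\circ+b+\varepsilon$. By (S1) and Gaussianity,
$$E|b|_N^2+E|b|_N^4\le C\tau_s^2.$$

*Basic inequality.* Let $\hat\beta$ be the estimated row, and put $\Delta=\hat\beta-\beta^\circ$ and $\Omega=\sum_j\lambda_j|\Delta_j|$. Comparing the objective at $\hat\beta$ and $\beta^\circ$ gives
$$\tfrac12|Z\Delta|_N^2\le2|b|_N^2+2g'\Delta+2\|\lambda_S\|\,\|\Delta\|-\Omega.$$
Since $2|g_j|\le\lambda_j/2+2g_j^2/\lambda_j$, it follows that
$$|Z\Delta|_N^2+\Omega\le4|b|_N^2+\zeta\|\Delta\|,\qquad\zeta=4\Big(\sum_j\frac{g_j^4}{\lambda_j^2}\Big)^{1/2}+4\|\lambda_S\|.\tag{S8}$$
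By (S7), hypercontractivity and Minkowski's inequality, for each fixed $q\ge1$,
$$(E\zeta^{2q})^{1/q}\le C_qL^{D+1}/N\le C_q/L.\tag{S9}$$

*Control of the design.* Let $B$ be the set of sites within distance $L\log^2N$ of $s$. Call $j$ *far* if its site is outside $B$, and *near* otherwise. Far indices have $\lambda_j\ge1$, and
$$E\sum_{j\text{ far}}|Z_j|_N^2/\lambda_j^2\le CNL^{D+1}e^{-\log^2N}.$$
Let $\mathcal E$ be the event that $\zeta\le1/6$, that $|Z_j|_N\le\lambda_j$ for every far $j$, and that $\hat\Gamma_{B,L}\succeq I/4$. Apply Lemma 1 with $v=C(L\log^2N)^D$, for which $Lv/N\to0$. Together with the last display, and (S9) for large $q$, this gives $P(\mathcal E^c)\le CN^{-4}$.

On $\mathcal E$, both $\|\Delta_{\rm far}\|$ and $|Z\Delta_{\rm far}|_N$ are at most $\Omega$. Hence
$$\|\Delta\|\le2|Z\Delta_{\rm near}|_N+\Omega\le2|Z\Delta|_N+3\Omega.$$
Substituting this in (S8) yields $|Z\Delta|_N^2+\Omega\le8|b|_N^2+4\zeta^2$. So on $\mathcal E$ the loss of row $s$ is at most $C(\tau_s^2+|b|_N^2+|b|_N^4+\zeta^2)$.

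*Conclusion.* Comparison with the zero vector always gives $\|\hat\beta\|\le\sqrt N|y|_N^2$ and $|y-Z\hat\beta|_N\le|y|_N$. The loss of the row therefore has second moment at most $CN^2$. By Cauchy–Schwarz, $\mathcal E^c$ contributes at most $C/N$ to its mean. The risk of row $s$ is thus at most $C(\tau_s^2+1/L)$. Averaging over $s$ and using (2.4) proves (a).

**Part (b).** Let $L$ be the smallest power of two with $L^{D+2}\ge36^2N$. For $N\ge N_0$ we have $L\le M$, so disjoint grid cubes of side $L$ cover at least $2^{-D}m$ sites. The cubes will be independent, and the remaining sites carry white noise of variance $\sigma^2$.

*The process.* Index the sites of a cube by $(i,j)$, where $i\in\{1,\dots,L\}^{D-1}$ labels a line and $j\in\{1,\dots,L\}$ is a position on it. Let $Q$ be the Kronecker product of $D-1$ Hadamard matrices of order $L$, with $Q=1$ if $D=1$. Let $\rho$ be the Rudin–Shapiro polynomial of degree $L-1$. Its coefficients are $\pm1$, and $|\rho|\le\sqrt{2L}$ on the unit circle (Rudin, 1959). Take $\Sigma=\sigma^2I$ and
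$$\Phi(z)_{(i,j),(i',j')}=\delta\,Q_{ii'}\,z^{j+j'-1}\rho(z),\qquad\delta=\gamma\,(2L^{D+2})^{-1/2}.\tag{S10}$$
Then $\|\Phi(z)\|\le\delta\cdot L^{(D-1)/2}\cdot L\cdot\sqrt{2L}=\gamma$, so (S5) holds. Each row has exactly $L^{D+1}$ nonzero coefficients, all of magnitude $\delta$ and at lags below $3L$.

*The network.* We compute (S10) with chains of hidden nodes along the grid, using $A_0$ to copy and add and $A_1$ to delay.

- One chain on line $i'$ forms $\sum_{j'}x_{(i',j'),t-j'+1}$.
- Two further chains apply $\rho$. One stores $L$ lags and the other adds them with signs.
- Each Hadamard factor is applied within two-dimensional slices. Copy the $L$ inputs along their lines. At position $j$, add them with signs across the lines to form the $j$th output. Copy that output back to the $j$th line.
- A last chain delivers the result to site $(i,j)$ with delay $j$.

This uses $O(D)$ nodes and links per grid point, and each link has length at most one. So $n+W\le K_0m$. The instantaneous links are acyclic, which makes $A_0$ invertible. After finitely many steps each hidden node is a finite moving average of the stable VAR $X$, so the network is stable.

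*The lower bound.* Fix a row $\beta$ in a cube with site set $B$, and let $j$ again index regressors. Call $j$ in the support of $\beta$ *unlucky* if $\operatorname{sign}(\beta_j)g_j\le-\delta$.

Put $\nu^2=Eg_j^2$. Hypercontractivity and Hölder's inequality give $E|g_j|\ge\nu/9$. As $g_j$ is centered, its positive and negative parts each have mean at least $\nu/18$. By the Paley–Zygmund inequality, each exceeds $\nu/36$ with probability at least $36^{-2}$. Since $\delta\le1/(36\sqrt N)\le\nu/36$, each $j$ in the support is unlucky with at least this probability.

Let $u=\varepsilon-\hat\varepsilon$ be the in-sample prediction error of the row. Suppose that $j$ is unlucky and $|\hat\beta_j-\beta_j|<\delta$. Then $\hat\beta_j$ is nonzero and has the sign of $\beta_j$. Now (2.6) gives $\operatorname{sign}(\beta_j)(g_j-Z_j'u/N)\ge0$, so $|Z_j'u|/N\ge\delta$. It follows that
$$\delta^2\,\#\{\text{unlucky }j\}\le\|\hat\beta-\beta\|^2+\|\hat\Gamma_{B,3L}\|\,|u|_N^2.$$
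Lemma 1 with $v=4L^D$ gives $\|\hat\Gamma_{B,3L}\|\le C$ outside an event of probability at most $36^{-2}/2$. The risk of the row is therefore at least $c\,\delta^2L^{D+1}\ge c/L$. Summing over the covered sites proves (b). ∎

### S.5 Proof of Theorem 3

We begin with a deterministic analysis of Step 2.

**Lemma 2.** *Suppose that $\mathcal H_{[1,4L)}(\Gamma_B)$ has rank at most $r$, and that $\|\mathcal H_{J_q}(\tilde\Gamma_B-\Gamma_B)\|\le\eta$ for all $q$. Let $a_t=\sum_{h=0}^{4L-4}\|G(h)-\Gamma_B(h)\|_F^2$ after $t$ iterations. Then*
$$a_t\le2^{-t}a_0+C\eta^2r.$$

*Proof.* If $\|Y-\Theta\|\le\eta$, then $\hat\Theta=\mathcal S_\eta(Y)$ satisfies
$$\|\hat\Theta-\Theta\|_F^2\le\min\big\{2\eta\|\Theta\|_*,\ 8\eta^2\operatorname{rank}\Theta\big\}.\tag{S11}$$
Such bounds are standard (Koltchinskii, Lounici and Tsybakov, 2011), and the proof is short. We have $\|Y-\hat\Theta\|\le\eta$ and $\langle\hat\Theta,Y-\hat\Theta\rangle=\eta\|\hat\Theta\|_*$. So
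$$\|\hat\Theta-\Theta\|_F^2=\langle\hat\Theta-\Theta,Y-\Theta\rangle-\langle\hat\Theta-\Theta,Y-\hat\Theta\rangle\le2\eta\|\Theta\|_*.$$
The second bound holds because $\operatorname{rank}\hat\Theta\le\operatorname{rank}\Theta$ and $\|\hat\Theta-\Theta\|\le2\eta$.

Consider one iteration, starting from error $a_t$, and put $\Theta=\mathcal H_J(\Gamma_B)$. By convexity, for every integer $\ell\ge2$,
$$\sum_{i+j=\ell}(ij)^{-1/2}\le\int_0^\ell\frac{dx}{\sqrt{x(\ell-x)}}=\pi.$$
Hence $\|\mathcal H_J(G)-\Theta\|_F^2\le4a_t$.

The matrix $P$ minimizes $\|\mathcal H_J(G)-P\|_F^2+\tau^2\operatorname{rank}P$. Comparison with $\Theta$ bounds this minimum by $b=4a_t+\tau^2r$. Thus $\|P-\Theta\|_F\le2\sqrt b$ and $\operatorname{rank}(P-\Theta)\le2b/\tau^2$, which gives
$$\|P-\Theta\|_*\le3b/\tau.$$

The intervals $J_q$ with $q<L$ lie in $J$ and split into two disjoint families, according to the parity of $\log_2q$. The nuclear norms of disjoint diagonal blocks sum to at most the nuclear norm of the whole matrix. Therefore
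$$\sum_{q<L}\|P_q-\mathcal H_{J_q}(\Gamma_B)\|_*\le6b/\tau.$$
Apply the first bound in (S11) for $q<L$, with target $\mathcal H_{J_q}(\Gamma_B)-P_q$, and the second bound for $q=L$. This yields
$$\sum_q\|V_q-\mathcal H_{J_q}(\Gamma_B)\|_F^2\le12\eta b/\tau+8\eta^2r.$$

Each new $G(h)$ averages at least $q$ blocks of $V_q$, each multiplied by $(ij)^{1/4}\le\sqrt{4q}$. By Jensen's inequality, its squared error is at most four times the sum of the squared errors of these blocks. Different lags use different blocks. With $\tau=400\eta$ we obtain
$$a_{t+1}\le48(\eta/\tau)(4a_t+\tau^2r)+32\eta^2r\le a_t/2+C\eta^2r.\qquad∎$$

**Part (a).** Let $U$ range over the node sets of the cubes in Step 1, and let $B$ be the set of sites in $U$. A link of length $d$ joins different cubes with probability at most $\sqrt D\,d/L$. Hence
$$E\sum_U\partial(U)\le2\sqrt D\,W/L.\tag{S12}$$
We now condition on the shift.

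*Local rank.* The rows of (2.1) indexed by $U$ express $(A_0)_{UU}Y_{U,t}$ linearly in $Y_{U,t-1}$, $e_t$, and at most $\partial(U)$ scalar variables from outside $U$. Since $A_0$ is invertible, the kernel of $(A_0)_{UU}$ has dimension at most $\operatorname{rank}(A_0)_{U,U^c}\le\partial(U)$. So $Y_{U,t}$ is a linear function of $Y_{U,t-1}$, $e_t$, and at most $2\partial(U)$ further scalar variables.

By induction, $(X_{B,t})_{0\le t<4L}$ is a linear function of $(e_t)_{t\ge1}$ and of at most
$$r_U=|U|+8L\,\partial(U)$$
other scalar variables. The noise $(e_t)_{t\ge1}$ is independent of $(X_t)_{t\le0}$. Since $\Gamma_B(i+j-2)=EX_{B,i-1}X_{B,1-j}'$, the matrix $\mathcal H_{[1,4L)}(\Gamma_B)$ has rank at most $r_U$.

*Error of the spectral density.* Apply Lemma 1(a) with $p=8q$ and $v=4k$, and recall that $Lk\le CN$. The weights in $\mathcal H_{J_q}$ contribute a factor $q^{-1/2}$, so
$$\|\mathcal H_{J_q}(\tilde\Gamma_B-\Gamma_B)\|\le Cq^{-1/2}\sqrt{qk/N}\le\eta.$$
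For a given cube, this holds for all $q$ outside an event of probability at most $4(1+\log_2L)e^{-4k}\le C/L$.

When it holds, Lemma 2 with $a_0\le\kappa^2|B|$ gives
$$\|\hat f_B-f_B^\circ\|_{L^2}^2\le C(|B|/N+\eta^2r_U),$$
where $f_B^\circ$ is the Fourier series of $f_B$ truncated at lag $4L-4$. Averaging over the $N$ subintervals is a contraction in $L^2$. By Poincaré's inequality, it moves $f_B^\circ$ by at most $C(L/N)\sqrt{|B|}$. Clipping is the Frobenius projection onto a convex set that contains $f_B(\omega)$. Consequently,
$$\|g_B-f_B\|_{L^2}^2\le C\Big(|B|/L+\eta^2r_U+\sum_{h\ge L}\|\Gamma_B(h)\|_F^2\Big).$$
On the exceptional event, the left side is at most $\kappa^2|B|$.

Sum over the cubes, and use (S4) for the long lags and for the blocks between cubes. Then average over the shift, using (S12) and $\eta^2\le C/L$:
$$E\|g-f\|_{L^2}^2\le C\Big(\frac{m+n}{L}+E\sum_U\partial(U)\Big)\le\frac{CKm}{L}.\tag{S13}$$

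*Error of the transition matrices.* Let $\Psi^L$ be $\Psi$ truncated at lag $L$, and put $\Delta=\hat\Psi-\Psi^L$. This contains only lags $1,\dots,L$, so the two sets of normal equations give
$$\int\operatorname{tr}(\hat\Psi g\Delta^*)=\int\operatorname{tr}(\Psi f\Delta^*)=0.$$
Since $g\succeq I$, it follows that
$$\|\Delta\|_{L^2}^2\le\int\operatorname{tr}(\Delta g\Delta^*)=\int\operatorname{tr}\big((\Psi-\Psi^L)g\Delta^*\big)+\int\operatorname{tr}\big(\Psi(f-g)\Delta^*\big).$$
Hence $\|\Delta\|_{L^2}\le\kappa\|\Psi-\Psi^L\|_{L^2}+\sqrt\kappa\,\|f-g\|_{L^2}$. By (2.3) and (S13),
$$E\|\hat\Phi-\Phi\|_{L^2}^2\le CKm/L.\tag{S14}$$

*In-sample error.* Let $\Phi^\circ$ retain the entries of $\Phi$ that lie within one cube and have lag at most $L$. Then
$$\|\hat\Phi-\Phi\|_{L^2}^2=\|\hat\Phi-\Phi^\circ\|_{L^2}^2+\|\Phi^\circ-\Phi\|_{L^2}^2.$$
Given the shift, $\Phi^\circ-\Phi$ is deterministic, so (S1) and (S14) control its in-sample error. The in-sample error of $\hat\Phi-\Phi^\circ$ is at most
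$$\sum_B\|\hat\Gamma_{B,L}\|\,\|(\hat\Phi-\Phi^\circ)_{BB}\|_{L^2}^2.$$
Because $I\preceq g\preceq\kappa I$, each row of $\hat\Phi$ has squared norm at most $\kappa$. The last factor is therefore at most $4\kappa|B|$. Integrating the tail bound in Lemma 1(b) gives $E(\|\hat\Gamma_{B,L}\|-C)_+\le Ce^{-k}\le C/L$. The displayed sum thus has mean at most $CE\|\hat\Phi-\Phi^\circ\|_{L^2}^2+Cm/L$. Together with (S14), this proves (a).

**Part (b).** We use Assouad's method. Take $L$ as in Section 3, and now put $k=L^D$. Choose $\lfloor m/L^{D+1}\rfloor\ge m/(2L^{D+1})$ disjoint grid cubes of side $L$, which is possible once $L\ge2^D$. Each chosen cube will carry an independent VAR($L$) that satisfies (S5). All other sites carry white noise of variance $\sigma^2$.

Any such process comes from a network in $\mathcal P(\kappa,K)$. Place the $kL$ states of its companion form at one point of the cube, and connect each of the $k$ sites to its own state through $A_0$. This uses $L^{D+1}$ hidden nodes and links of total length at most $\sqrt D\,L^{D+1}$ per cube. Hence $n+W\le(2+\sqrt D)m$.

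In each cube draw $k^2L$ independent uniform signs, arranged as matrices $\theta_1,\dots,\theta_L$. Hoeffding's inequality, with the nets used for (S6), shows that with probability at least $3/4$,
$$\sup_{|z|=1}\Big\|\sum_l\theta_lz^l\Big\|\le C\sqrt{L(k+\log L)}\le C\sqrt N.$$
Call such a sign array *good*. Put $\delta=c_1/\sqrt N$. Set $\Phi_l=\delta\theta_l$ in a cube if its array is good, and $\Phi_l=0$ there otherwise. For small $c_1$, (S5) always holds.

Fix one coordinate, and pair the configurations that differ only in its sign. With probability at least $1/2$, both arrays in its cube are good. For such a pair, the two functions $\Phi(z)$ differ by $2\delta$ in Frobenius norm at every frequency. The resolvent identity and (S5) then give $\|f_+-f_-\|_{L^2}\le C\delta$.

The covariance matrices $V_\pm$ of the whole sample satisfy $V_\pm\succeq I$ and
$$\|V_+-V_-\|_F^2\le2N\|f_+-f_-\|_{L^2}^2\le Cc_1^2\le1/4$$
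for small $c_1$. Let $\mu_i$ be the eigenvalues of $V_-^{-1/2}V_+V_-^{-1/2}$. Then $\sum_i(\mu_i-1)^2\le1/4$, so the Kullback–Leibler divergence $\frac12\sum_i(\mu_i-1-\log\mu_i)$ is at most $1/8$. By Pinsker's inequality, the total variation distance is at most $1/2$.

For any estimator, the two mean squared errors in this coordinate therefore sum to at least $\delta^2$. The Bayes risk of the coordinate is thus at least $\delta^2/4$. There are at least $mk/2$ coordinates, so the Bayes risk per site is at least
$$k\delta^2/8\ge c\,L^D/N\ge c\,N^{-1/(D+1)}.\qquad∎$$
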